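# Doubly logarithmic approximation algorithms for hierarchical clustering and tree fitting with lower bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of fitting an ultrametric or a tree metric to the distances among $n$ objects with minimum total error, when each fitted distance must respect a given lower bound. We give deterministic polynomial-time $O(\log\log n)$-approximation algorithms for both problems. They apply in particular to the minimum increment problems, in which no distance may be decreased. For $M$-level hierarchical clustering with lower bounds the guarantee is also $O(\log\log M)$, compared with the factor $M+2$ of van Zuylen, Hegde, Jain and Williamson [13].

We show that with lower bounds the standard LP relaxation has integrality gap $\Omega(\log\log n/\log\log\log n)$. Our algorithms do not allow upper bounds. When both kinds of bounds are present, we show that the ultrametric problem is at least as hard to approximate as multicut.

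## 1 Introduction

This paper is about building a hierarchy from inconsistent pairwise data when some pairs are known to belong apart. In taxonomy, for example, fossil evidence may show that two species diverged at least a certain time ago. In network design, a tree that replaces a metric may not be allowed to underestimate any distance. In both cases we want the tree closest to the data among those that obey given lower bounds.

We model the input as a set $V$ of $n\ge2$ vertices, with a distance $D(u,v)$ and a lower bound $L(u,v)$ in $\{0,\dots,M\}$ for each pair. The integer $M\ge1$ may be given in binary. A symmetric function $U$ on pairs is an *ultrametric* if $U(u,v)\le\max\{U(u,w),U(w,v)\}$ for all distinct $u,v,w$. An ultrametric with values in $\{0,\dots,M\}$ is an $M$-level hierarchical clustering, in which $u$ and $v$ are apart at levels $1,\dots,U(u,v)$. We seek such an ultrametric $U\ge L$ minimizing
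$$\|U-D\|=\sum_{\{u,v\}}|U(u,v)-D(u,v)|.$$
Fitting under bounds, including the *minimum increment* case $L=D$, goes back to Farach, Kannan and Warnow [9].

Van Zuylen et al. [13] gave an $(M+2)$-approximation algorithm that allows both lower and upper bounds. Ailon and Charikar [2] gave an $O(\log n\log\log n)$-approximation algorithm for the unconstrained problem. Their rounding keeps the LP diameter of each cluster below one, so it also respects lower bounds. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [8] later obtained a constant factor without constraints, and An, Kao, Lee and Lee [3] improved the constant. We know of no published sublogarithmic guarantee with lower bounds.

We give a guarantee of $O(\log\log n)$, which is also $O(\log\log M)$. It is $O(\log m)$ when $D$ takes $m$ distinct values, whatever their magnitudes. (All ratios are understood to be at least a constant.) The algorithm starts from an unconstrained solution and repairs it by delaying the times at which clusters merge. We show that, at a constant loss, each constraint can be made to rely on only $O(\log\log n)$ chains of possible delays. A covering LP over these chains is then easy to round. The method extends to tree metrics.

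We also show that the LP used in [2, 13] cannot certify a constant factor with lower bounds, even when $L=D$. Finally, a short reduction from multicut shows why we exclude upper bounds.

| Constraints | Earlier work | This paper |
|---|---|---|
| None | $O(1)$ [8] | |
| Lower bounds, ultrametrics | $M+2$ [13]; $O(\log n\log\log n)$ via [2] | $O(\log\log\min\{n,M\})$; LP gap $\Omega(\log\log n/\log\log\log n)$ |
| Lower bounds, tree metrics | | $O(\log\log n)$ |
| Both bounds, ultrametrics | $M+2$ [13] | multicut-hard |

Table 1: Results for total error.

In related work, the one-level problem is constrained correlation clustering. Its best possible ratio under the Unique Games Conjecture is 2 [4, 5, 6], and the hardness already holds for minimum increment [5]. Fomin, Golovach and More [10] study the parameterized complexity of fitting under bounds when the objective counts the changed distances.

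We use one earlier algorithm as a black box.

THEOREM 1.1. ([8]) *There are a constant $c_0$ and deterministic polynomial-time algorithms that, given positive distances $D$, find an ultrametric (respectively, a tree metric) whose total error is at most $c_0$ times the minimum.*

For ultrametrics, positivity is no restriction, since we can shift all distances. Splitting a constraint into vertical paths before rounding is a familiar step for multicut in trees (see [11]). The passage from tree metrics to ultrametrics starts from the transformation used by Agarwala et al. [1].

We have not obtained a constant factor for lower bounds, nor shown that one is impossible. We also do not treat upper bounds alone. Constants are not optimized, and logarithms are to base 2.

## 2 Hierarchical Clustering with Lower Bounds

The maximum of two ultrametrics is an ultrametric, and so is a nondecreasing function of an ultrametric. Let $R$ be the ultrametric given by Theorem 1.1. We may assume that $R$ uses only the $m$ values of $D$. To arrange this, clamp $R$ to the range of $D$, and round it at the best threshold between each two consecutive values of $D$. The error does not increase, because a uniformly random threshold preserves it in expectation.

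We view $R$ as a continuous tree. For a real *time* $t$, the *cluster* of $v$ is
$$P_t(v)=\{v\}\cup\{u:R(u,v)<t\}.$$
The *points* $(P_t(v),t)$, for $t\in\mathbb R$, form the *line* of $v$, with later times drawn higher. Two lines coincide above any common point. The *length* of the interval between times $s<t$ on this line is $\int_s^t|P_\tau(v)|\,d\tau$.

A *cut* $c$ is a closed interval of a line, with a bottom point $(X,s)$ and a top time $t$. Its cost $w(c)$ is $|X|$ times its length. Applying $c$ raises to at least $t$ every distance between $X$ and $V\setminus X$. Applying a set $S$ of cuts to $R$ gives a maximum of ultrametrics, which we call $U_S$. If $u\in X$ and $v\notin X$, then $R(u,v)\ge s$, and $v\in P_\tau(u)$ for all $\tau>R(u,v)$. Hence
$$\|U_S-R\|\le\sum_{c\in S}w(c).\tag{2.1}$$

A *demand* is a triple $(u,v,\ell)$ with $\ell$ an integer and $R(u,v)<\ell\le M$. A cut *meets* the demand if its bottom cluster contains exactly one of $u,v$ and its top time is at least $\ell$. We need to meet $(u,v,L(u,v))$ for each pair with $L(u,v)>R(u,v)$.

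We will use only cuts that are centered at special points. A point $(X,s)$ is an *anchor* if the cluster $X^+$ that contains $X$ just after time $s$ satisfies $\lfloor\log|X^+|\rfloor>\lfloor\log|X|\rfloor$. The *index* of an anchor is the number of anchors at or above it. A line has at most $\min\{m,\lfloor\log n\rfloor\}$ anchors. Put
$$H=\min\{m,\ \lfloor\log n\rfloor,\ \lceil\log M\rceil+1\},\qquad K=\lceil\log H\rceil+1 .$$

A *center* is an anchor or a *ground point* $(\{v\},0)$. A *standard cut* is specified by a center $A$, a radius $r\in\{1,2,4,\dots\}$ with $r\le16nM$, and a bottom point at length $r$ below $A$. Its top is at length $r$ above $A$. There are $O(n^2\log(nM))$ standard cuts. They form a forest, in which the parent of a cut has the same center, half the radius, and a bottom on the same line.

For a demand $(u,v,\ell)$, let $i$ be the number of anchors on the line of $u$ at times at least $R(u,v)$. We *assign* to its $u$-side the ground point of $u$, and the anchors on the line of $u$ whose indices are among
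$$2^j\lfloor i/2^j\rfloor,\qquad 2^j\big(\lfloor i/2^j\rfloor+1\big)\qquad(0\le j<K).\tag{2.2}$$
Each assigned center gives a *group*: the standard cuts with that center that have their bottom on the line of $u$ and meet the demand. Increasing the radius preserves meeting the demand, so a group is a vertical path in the forest. We treat the $v$-side in the same way.

A demand $d$ thus has at most $4K+2$ groups. Let $\Gamma(d)$ be their union. We solve
$$
(LP_{cut})\qquad \min\sum_c w(c)z_c\quad\text{s.t.}\quad\sum_{c\in\Gamma(d)}z_c\ge1\ \text{ for all demands } d,\qquad z\ge0 .
$$
The algorithm is given in Figure 1.

```
Lower-Bound-Clustering(V, D, L)
  Compute R, the standard cuts and the demands.
  Let z be an optimal solution to (LP_cut).
  S ← Round(z, 4K+2).
  Return ⌊min{U_S, M}⌋.

Round(z, β)
  For each c, let a_c be β times the sum of z over
      the proper ancestors of c in the forest.
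  For θ in [0,1), let S_θ be the set of c such that
      [a_c, a_c + β z_c) contains a point of θ + Z.
  Return the cheapest S_θ.
```

Figure 1: The algorithm for hierarchical clustering with lower bounds.

THEOREM 2.1. *Lower-Bound-Clustering is a deterministic polynomial-time $O(K)$-approximation algorithm for hierarchical clustering with lower bounds. Here $K=O(\log\min\{m,\log n,\log M\})$.*

*Proof.* Let $\beta=4K+2$. Each demand has a group of $z$-value at least $1/\beta$. The intervals $[a_c,a_c+\beta z_c)$ of this group are consecutive and have total length at least 1. So every $S_\theta$ meets every demand. Since $L$ is integral and at most $M$, the output $U$ is feasible.

For uniformly random $\theta$, the cut $c$ is chosen with probability at most $\beta z_c$. Hence the cheapest $S_\theta$ costs at most $\beta$ times the LP value. It can be found in polynomial time, because $S_\theta$ changes only at the fractional parts of the interval endpoints. It remains to bound the LP value.

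CLAIM 2.1. *Take any family of demands, and let $U^*\ge R$ be an ultrametric with $U^*(u,v)\ge\ell$ for each demand $(u,v,\ell)$. Then $(LP_{cut})$ has an integral solution of cost at most $512\,\|U^*-R\|$.*

Apply the claim to the maximum $U^*$ of $R$ and an optimal constrained solution. Since $\|R-D\|\le c_0\,OPT$, we have $\|U^*-R\|\le(1+c_0)OPT$. Also $R\le U\le U_S$, so (2.1) gives
$$\|U-D\|\le\big(512\,\beta\,(1+c_0)+c_0\big)\,OPT .\qquad\blacksquare$$

*Proof of Claim 2.1.* We first find, for each demand, a cut inside a region that $U^*$ pays for. We then combine these cuts so that their costs can be added. Last, we make them standard.

**The region paid for.** Define the $U^*$-clusters at time $t$ as we did for $R$. They refine the clusters $P_t$. Say that $v$ is *out* at time $t$ if its $U^*$-cluster has at most $|P_t(v)|/2$ vertices. The vertices of $P_t(v)$ that are not out, if there are any, form a single $U^*$-cluster.

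Say that $v$ is *blocked* at time $t$ if, for some $s\le t$, at least a quarter of $P_s(v)$ is out at time $t$. Let $b(v)$ be the total length of the part of its line on which $v$ is blocked.

Fix a time $t$ and a cluster $P$ at that time. The maximal sets $P_s(v)\subseteq P$ that witness blocking are disjoint. So $P$ has at most four times as many blocked vertices as out vertices. An out vertex $v\in P$ has at least $|P|/2$ partners $u$ with $R(u,v)<t\le U^*(u,v)$, and each pair is counted at most twice. Summing over $P$ and integrating over $t$ gives
$$\sum_v b(v)\le16\,\|U^*-R\|.\tag{2.3}$$

**Basic cuts.** For each demand $(u,v,\ell)$ we find a *basic* cut, with bottom $(X,s)$ and top $\ell$, such that:

1. it meets the demand, and $0\le s\le R(u,v)$;
2. it contains an anchor;
3. every vertex of $X$ is blocked at all times in $(s,\ell]$.

Let $a=R(u,v)$, and let $Q$ be the cluster containing $u$ and $v$ just after time $a$. Let $C$ be a $U^*$-cluster at time $\ell$ whose intersection with $Q$ is largest. Since $U^*(u,v)\ge\ell$, we may assume $u\notin C$. Let $s\le a$ be the latest time at which at least half of $X=P_s(u)$ lies outside $C$. It exists because time 0 qualifies and clusters are left-continuous in time.

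Fix $t\in(s,\ell]$, and let $Y$ be the set of vertices of $P_t(u)$ that are not out at time $t$. Then $Y$ lies within one $U^*$-cluster at time $\ell$.

- If $Y\subseteq C$, then at least half of $X$ is out at time $t$. This always happens for $t\le a$: more than half of $P_t(u)$ is then in $C$, so a nonempty $Y$ intersects $C$.
- Otherwise $t>a$, and $Y$ lies in a time-$\ell$ cluster other than $C$. By the choice of $C$, at least half of $Q$ is out at time $t$.

In both cases all of $X$ is blocked, so properties 1 and 3 hold. If $|X|\le|Q|/2$, there is an anchor at a time in $[s,a]$, and we are done.

If $|X|>|Q|/2$, the two cases show that at least a quarter of $Q$ is out at every time in $(a,\ell]$. All of $Q$ is then blocked at these times, and we use the bottom $(P_a(v),a)$ instead. It is an anchor because $|P_a(v)|<|Q|/2$.

**Combining the cuts.** Basic cuts may overlap heavily, so (2.3) does not bound the sum of their costs. Fix a vertex $v$, and consider the basic cuts whose bottoms lie on its line. Reflect each one downward about its bottom, preserving length. For each component $J$ of the union of these reflections, form a *combined* cut. Its bottom is the lower end of $J$, and its length is $2|J|$, where $|J|$ is the length of $J$. It contains every basic cut whose reflection lies in $J$.

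The component $J$ is determined by the basic cuts whose bottoms are at or above its lower end. Therefore all vertices of the bottom cluster produce the same combined cut. The total cost of the distinct combined cuts is thus $\sum_v\sum_J2|J|$.

By property 3, the union of the basic cuts on the line of $v$ has length at most $b(v)$. If a component of this union has length $\lambda$, the reflections of its cuts lie in an interval of length $2\lambda$. So $\sum_J|J|\le2b(v)$. By (2.3), the combined cuts cost at most $64\|U^*-R\|$.

Basic cuts have length at least 1 and lie between times 0 and $M$. Hence each combined cut has length between 2 and $4nM$.

**Making the cuts standard.** Take a combined cut with bottom cluster $X$ and length $\lambda$, and let $r$ be the power of two in $[2\lambda,4\lambda)$. The indices of its anchors form a nonempty interval $Z$ of integers.

*Case 1: $|Z|\le H$.* Let $j\le K-1$ be largest such that $Z$ contains a multiple of $2^j$. This multiple is unique. For $j<K-1$ this follows from maximality, and for $j=K-1$ from $|Z|\le2^{K-1}$. Let $A$ be the anchor of the cut with this index. Replace the cut by the standard cuts with center $A$ and radius $r$ whose bottoms lie on the lines of vertices of $X$. Each of them contains the old cut, and their bottom clusters partition $X$.

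*Case 2: $|Z|>H$.* Then $k=|Z|\ge\lceil\log M\rceil+2$. Let $X_1\supset\dots\supset X_k$ be the clusters of the anchors. We have $|X_1|\ge2^{k-2}|X_k|\ge M|X_k|$. Since $R$ is integral, the cut includes a full unit of time with cluster $X_1$, so $\lambda\ge M|X_k|$. For each $v\in X$, the ground point of $v$ is therefore within length $\lambda$ of the lowest anchor, and within $2\lambda$ of the top. Replace the cut by the standard cuts of radius $r$ centered at these ground points.

In both cases the new cost is $2r|X|\le8\lambda|X|$. The total is at most $512\|U^*-R\|$.

To check feasibility, take a demand $d=(u,v,\ell)$, named so that the bottom cluster of its basic cut contains $u$. On the line of $u$, this basic cut is contained in a combined cut. One replacement of the combined cut has its bottom on the line of $u$ and meets $d$. We must show that its center is assigned to $d$.

In Case 2 the center is the ground point of $u$. In Case 1 the combined cut contains the time $R(u,v)$. So if the index of $A$ is at most $i$, then $Z$ contains $i$, and otherwise $Z$ contains $i+1$. Since the index of $A$ is the only multiple of $2^j$ in $Z$, it is one of the two numbers in (2.2). Hence the replacement belongs to $\Gamma(d)$. ∎

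## 3 Tree Metrics with Lower Bounds

A *tree metric* is given by the path lengths in a tree with nonnegative edge lengths whose nodes include $V$. Given positive distances $D$ and lower bounds $L$, we now want a tree metric $T\ge L$ minimizing $\|T-D\|$. The usual reduction to ultrametrics fixes the distances to a root, which the constraints may forbid. We let the LP lengthen these distances as well.

Let $T_0$ be the tree metric of Theorem 1.1, and scale so that $T_0$ and $L$ are integral. For a root $a\in V$, put $r_u=T_0(a,u)$, $B=2\max_ur_u$, and
$$R(u,v)=T_0(u,v)-r_u-r_v+B,\qquad L'(u,v)=\max\{0,\ L(u,v)-r_u-r_v+B\}.$$
Then $R$ is a nonnegative ultrametric, since $(B-R(u,v))/2$ is the depth of the lowest common ancestor of $u$ and $v$. For any ultrametric $U\ge R$ and any numbers $e_v\ge0$, the function
$$T(u,v)=U(u,v)+(r_u+e_u)+(r_v+e_v)-B\tag{3.1}$$
is a tree metric. Indeed, place each $u$ at depth $r_u+e_u$, and the common ancestor of $u$ and $v$ at the (possibly negative) depth $(B-U(u,v))/2\le\min\{r_u,r_v\}$. Moreover,
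$$\|T-T_0\|=\|U-R\|+(n-1)\sum_ve_v .$$

Let $M$ now be a power of two bounding $R$ and $L'$, and let $\Theta=\{0,1,2,4,\dots,M\}$. We extend $(LP_{cut})$ with variables $y_{v,\theta}\ge0$ of cost $n\theta$, for $v\in V$ and $\theta\in\Theta\setminus\{0\}$. For each pair and each $\theta\in\Theta$ with $L'(u,v)-\theta>R(u,v)$, the constraint is
$$\sum_{c\in\Gamma(u,v,L'(u,v)-\theta)}z_c+\sum_{\theta'>\theta}(y_{u,\theta'}+y_{v,\theta'})\ge1.\tag{3.2}$$
For each $v$ we add the variables $y_{v,\theta}$ to the forest as a path, in order of $\theta$. Each constraint then has at most $4K+4$ groups.

We apply Round with $\beta=4K+4$ to an optimal solution. Let $U$ result from the chosen cuts, and let $e_v$ be the largest $\theta$ chosen for $v$, or 0 if there is none. We return the best metric (3.1) over all roots $a$.

THEOREM 3.1. *This is a deterministic polynomial-time $O(\log\log n)$-approximation algorithm for fitting a tree metric to positive distances subject to lower bounds.*

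*Proof.* For a pair $u,v$, take $\theta=\max\{e_u,e_v\}$. No $y$-variable in (3.2) was chosen for this $\theta$. So either a chosen cut meets the demand, or $L'(u,v)-\theta\le R(u,v)$. In both cases $U(u,v)+\theta\ge L'(u,v)$, and hence $T\ge L$.

Let $T^*$ be optimal and $\Delta=\|T^*-T_0\|\le(1+c_0)OPT$. As in Theorem 2.1, it suffices to find a root for which the LP value is $O(\Delta)$. By averaging, there is a root $a$ for which $r^*_u=T^*(a,u)$ satisfies $n\sum_u|r_u^*-r_u|\le2\Delta$. Put
$$f_u=\max\{0,r^*_u-r_u\},\qquad U_1(u,v)=\max\{R(u,v),\ T^*(u,v)-r^*_u-r^*_v+B\}.$$
Then $U_1$ is an ultrametric, $\|U_1-R\|\le3\Delta$, and $U_1(u,v)+f_u+f_v\ge L'(u,v)$.

Let $U^*=\lfloor U_1+\frac12\rfloor$. Since $R$ is integral, $\|U^*-R\|\le6\Delta$. If the integer $k=L'(u,v)-U^*(u,v)$ is positive, then $f_u+f_v\ge k-\frac12\ge k/2$.

Set $e^*_v=0$ if $4f_v<1$. Otherwise let $e_v^*$ be the least power of two that is at least $\min\{4f_v,M\}$. Then
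$$U^*(u,v)+\max\{e_u^*,e_v^*\}\ge L'(u,v),\qquad n\sum_ve_v^*\le16\Delta .$$
Setting $y_{v,e_v^*}=1$ whenever $e^*_v>0$ satisfies (3.2) for $\theta<\max\{e_u^*,e_v^*\}$. The demands of all the other constraints are satisfied by $U^*$, so Claim 2.1 covers them at cost at most $512\cdot6\Delta$. ∎

## 4 The Integrality Gap of the Standard Relaxation

The relaxation used in [2, 13] has a variable $x^\ell_{uv}\in[0,1]$ indicating that $u$ and $v$ are apart at level $\ell$. With lower bounds it reads
$$
(LP_{HC})\qquad
\begin{array}{ll}
\min&\sum_{\{u,v\}}\Big(\sum_{\ell\le D(u,v)}(1-x^\ell_{uv})+\sum_{\ell>D(u,v)}x^\ell_{uv}\Big)\\[2pt]
\text{s.t.}&x^\ell_{uv}\le x^\ell_{uw}+x^\ell_{wv},\qquad x^{\ell+1}_{uv}\le x^\ell_{uv},\qquad x^\ell_{uv}=1\ \text{ for }\ell\le L(u,v).
\end{array}
$$

Our instance has strings as vertices. Whether a string must be separated from most of its cluster at a given level is revealed in $g$ steps as its letters are read. The LP moves the string away by $1/g$ at each step.

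Fix $g\ge2$. Let $q=2g^2$, $h=2q^g$, $\Sigma=\{1,\dots,g\}^q$ and $V=\Sigma^h$. The levels are divided, from the top down, into *stages* $y=1,\dots,h$, where stage $y$ has $|\Sigma|^{y-1}$ levels. Let $D$ be the ultrametric in which two strings are together at stage $y$ exactly when their first $y-1$ letters agree. Every stage then has length $n$, in the sense of Section 2.

A *block of rank* $j\in\{0,\dots,g\}$ is one of the consecutive intervals of $q^j$ stages that partition $\{1,\dots,q^g\}$. A block of positive rank has $q$ children. For a block $I$ put $\rho(I)=\max I+|I|$.

For a string $v$, the $k$th child of $I$ is *kept* if the $k$th digit of the letter $v_{\rho(I)}$ is 1. For $y\le q^g$, let $\sigma_y(v)$ be the largest $j\le g$ such that the blocks of ranks $0,\dots,j-1$ containing $y$ are all kept. A *survivor* of a block of rank $j$ is a stage $y$ in it with $\sigma_y(v)\ge j$.

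At every level of stage $y$, set $x_{uv}=1$ if $u$ and $v$ differ in their first $y-1$ letters. Otherwise set
$$x_{uv}=\max_{y'\le\min\{y,q^g\}}|\sigma_{y'}(u)-\sigma_{y'}(v)|/g .$$
Let $L(u,v)$ be the highest level at which $x_{uv}=1$, or 0 if there is none. Then $L\ge D$, and $x$ is feasible for $(LP_{HC})$.

THEOREM 4.1. *On these instances $(LP_{HC})$ has integrality gap at least $g/320=\Omega(\log\log n/\log\log\log n)$. The same holds for the minimum increment instances obtained by replacing $D$ with $L$.*

*Proof.* We first bound the cost of $x$. Fix a stage $y$, and call a block $I$ *open* if $\min I\le y\le\rho(I)$. Each rank has at most two open blocks, and the parent of an open block is open. Let $N(v)$ be the number of open blocks that are kept. For uniformly random $v$ we have $\mathbb E N(v)\le2$.

Suppose that $u$ and $v$ agree in their first $y-1$ letters, and let $y'\le\min\{y,q^g\}$. A block that contains $y'$ and is not open keeps the same children for both strings. So if $\sigma_{y'}(u)\ne\sigma_{y'}(v)$, there is a least rank $j\ge1$ at which the block containing $y'$ is open. Both values then lie between $j-1$ and $j+N(u)+N(v)$.

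Thus $x_{uv}\le(1+N(u)+N(v))/g$, which has mean at most $5/g$ over such ordered pairs. The cost of $x$ is at most $5n^2h/(2g)$.

Now let $U\ge L$ be an integral solution. Define *out* and *blocked* as in Section 2, with $R=D$ and $U^*=U$.

CLAIM 4.1. *A uniformly random string is blocked in at least $h/8$ stages in expectation.*

By the claim and (2.3), $\|U-D\|\ge n^2h/128$, which gives the gap $g/320$. Since $n=g^{qh}$, we have $\log\log n=\Theta(g\log g)$. Replacing $D$ by $L$ lowers the cost of every feasible solution, fractional or integral, by $\|L-D\|$. This can only increase the gap. ∎

*Proof of Claim 4.1.* Read a random string $v$ one letter at a time. For a stage $y$, let $i(y)$ be the least $i\ge y-1$ such that at least half of the strings sharing the first $i$ letters of $v$ are out at stage $y$. Put $i(y)=\infty$ if there is none.

If $i(y)$ is finite, then $v$ is blocked at stage $y$. It is also blocked at each stage $y'$ with $y<y'\le i(y)$. Indeed, more than half of its $D$-cluster at stage $y'$ is not out at stage $y$. The members that are out at stage $y$ are separated from this majority, so they are out at stage $y'$ too. They make up at least half of the strings sharing the first $i(y)$ letters of $v$.

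Let $B_i$ be the union of the intervals of stages $[y,\max\{y,i(y)\}]$ over all $y$ with $i(y)\le i$. It depends only on the first $i$ letters, it grows with $i$, and $v$ is blocked throughout $B_h$.

Call a block $I$ *alive* if it has a survivor $y$ with $i(y)\ge\rho(I)$. Define
$$\phi(I)=\begin{cases}1/2&\text{if $I$ is alive,}\\ \min\{1/2,\ |I\cap B_{\rho(I)-1}|/|I|\}&\text{otherwise.}\end{cases}$$
Every block of rank 0 has $\phi=1/2$.

Let $J$ have children $I_1,\dots,I_q$, and put $\rho=\rho(J)$. Condition on the first $\rho-1$ letters, which determine every $\phi(I_k)$. Let $p$ be the number of children that have a survivor $y$ with $i(y)\ge\rho$. Each other child $I_k$ is of one of two kinds.

- It is not alive. Then $B_{\rho-1}$ contains at least a fraction $\phi(I_k)$ of it.
- It is alive. Then it has a survivor with $\rho(I_k)\le i(y)<\rho$. So $B_{\rho-1}$ contains all of $I_{k+1}$, provided $k<q$.

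A child contained in $B_{\rho-1}$ can pay $1/2$ for itself and $1/2$ for its predecessor. Therefore
$$\frac{|J\cap B_{\rho-1}|}{|J|}\ge\frac1q\sum_k\phi(I_k)-\frac{p+1}{2q}.$$
The block $J$ is alive if any of the $p$ children is kept, and this fails with probability $(1-1/g)^p$. Since $(p+1)(1-1/g)^p\le\sum_{k\ge0}(1-1/g)^k=g$, we get
$$\mathbb E\,\phi(J)\ge\frac1q\sum_k\mathbb E\,\phi(I_k)-\frac1{4g}.$$
By induction, the block $J$ of rank $g$ has $\mathbb E\,\phi(J)\ge1/4$.

If this block is not alive, then $|B_h|\ge\phi(J)q^g$. If it is alive, some $y\le q^g$ has $\sigma_y(v)=g$ and $i(y)\ge h$. A fraction $1-1/g\ge1/2$ of the stage-$y$ cluster of $v$ has $\sigma_y=0$, and the lower bounds separate $v$ from all these strings. So $v$ is out at stage $y$, which gives $i(y)=h$ and $|B_h|\ge q^g$. Hence $\mathbb E|B_h|\ge q^g/4=h/8$. ∎

## 5 Hierarchical Clustering with Lower and Upper Bounds

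Suppose that the input may also bound distances from above, as in [13]. In *multicut* we are given a graph and pairs $(s_i,t_i)$ of distinct nodes, and must disconnect every pair by deleting the fewest edges. Under the Unique Games Conjecture, multicut is NP-hard to approximate within any constant [7]. A proof of the conjecture has been announced in [12].

THEOREM 5.1. *An $\alpha$-approximation algorithm for hierarchical clustering with lower and upper bounds gives an $\alpha(1+1/n)$-approximation algorithm for multicut on graphs with $n/2$ edges. This holds even if $D$ takes only two values and $M=n^3$.*

*Proof.* We may assume that the graph has no isolated nodes and that its minimum multicut is nonempty. Create a vertex for each end of each edge. Let $D=0$ between the two ends of an edge, and $D=M-1$ for all other pairs. Impose the upper bound $M-1$ between ends at the same node. Impose the lower bound $M$ between ends at $s_i$ and ends at $t_i$.

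Given a multicut $S$, put distance $M$ between ends whose nodes lie in different components after $S$ is deleted. Keep the distance $D$ elsewhere. This is a feasible ultrametric of cost at most $M|S|+n^2\le M|S|(1+1/n)$.

Conversely, take a feasible solution, and let $S'$ be the set of edges whose two ends are at distance $M$. The solution costs at least $M|S'|$. A path from $s_i$ to $t_i$ avoiding $S'$ would, by the ultrametric inequality, put an end at $s_i$ within distance $M-1$ of an end at $t_i$. So $S'$ is a multicut. ∎

With lower bounds alone, Theorem 2.1 gives a constant factor when $D$ takes two values.
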